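\documentclass[12pt]{iopart}

\usepackage{iopams}

\newcommand{\vecr}{\mathbf{r}}
\newcommand{\cell}[6]{\fbox{$\begin{array}{cc}#1&#2\\#3&#4\\#5&#6\end{array}$}}
\newcommand{\E}{\circ}
\newcommand{\F}{\bullet}
\newcommand{\X}{\times}

\begin{document}

\title[A direct proof for cluster minimization]{A direct proof of NP-hardness for the cluster minimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Placing $N$ particles on a given finite set of sites so as to minimize a distance-dependent pair energy is NP-hard, even for coplanar sites and one fixed step potential [A. B. Adib, arXiv:cs/0509016]. The original proof rests on the NP-completeness of the independent set problem for unit disk graphs. Here the same theorem is derived directly from satisfiability. The sites are given by one formula and one deletion rule, and the verification uses one distance estimate and the fact that a nondecreasing map of $\{1,\ldots,n\}$ into itself has a fixed point. No planar problem, graph drawing or crossover gadget is needed. As in the original, the sites depend on the instance, and the case of a full cubic lattice is not covered.
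\end{abstract}

\maketitle

This note concerns the cost of computing a ground state of $N$ identical classical particles whose energy is
\begin{equation} \label{U}
  U = \sum_{1\le k<l\le N} u(|\vecr_k - \vecr_l|),
\end{equation}
when the positions $\vecr_k$ must be picked from a finite list of sites in $\mathbb{R}^3$. To call this task NP-hard is to say that a polynomial time algorithm for it would yield one for every problem in NP, so that no such algorithm exists unless P $=$ NP \cite{garey-johnson79}.

Wille and Vennik \cite{wille85} proved NP-hardness for a model in which every pair of sites carries its own, arbitrary, interaction energy. Adib \cite{adib05} pointed out that their argument does not cover energies of the form (\ref{U}), and proved the theorem for these by appeal to a result on unit disk graphs. My purpose is to give a proof of Adib's theorem that is short with all of its ingredients included: the only fact taken on trust is Cook's theorem that {\tt SAT}, the satisfiability problem for Boolean formulas in conjunctive normal form, is NP-complete \cite{cook71}. I first recall the theorem and what its known proofs depend on, then give the new proof, and close with its scope and limitations.

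In the format of Ref.~\cite{garey-johnson79}, the problem posed in Ref.~\cite{adib05} reads:
\begin{quote}
{\tt [CLUSTER MINIMIZATION]} {\em Instance:} A finite set $S\subset\mathbb{R}^3$, an integer $N<|S|$, and a pair potential $u(r)$. {\em Problem:} Choose $N$ distinct points of $S$ for which the energy (\ref{U}) is as small as possible.
\end{quote}
The statement to be proved retains both restrictions delivered by Adib's argument.

\medskip\noindent
{\bf Theorem.} {\em {\tt CLUSTER MINIMIZATION} is NP-hard, even when the sites are rational points of a plane and the potential is fixed to be}
\begin{equation} \label{step}
  u(r) = \left\{ \begin{array}{ll} 2, & r\le 1, \\ 1, & r>1. \end{array} \right.
\end{equation}

Call two sites {\em close} if their distance is at most $1$. Under (\ref{step}), the energy is $N(N-1)/2$ plus the number of close pairs of particles. A ground state therefore reveals whether $S$ contains $N$ sites with no close pair. This is the observation made in Ref.~\cite{adib05}. The latter question is precisely the independent set problem for unit disk graphs, so the whole difficulty lies in the hardness of that problem, which is quoted there from Clark, Colbourn and Johnson \cite{clark90}. Their proof starts from vertex cover in planar graphs of maximum degree three, whose hardness in turn requires a gadget that removes crossings \cite{gjs76} and another that lowers degrees \cite{gj77}. It then draws the graph on a grid by a theorem of Valiant \cite{valiant81}, and replaces each drawn edge by a chain of disks of suitable parity.

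Other routes are known. Fowler, Paterson and Tanimoto \cite{fowler81} treat planar packing by laying out a formula with wires, crossovers and clause junctions. The closest to the present one comes from the work of Marx, and of Marx and Sidiropoulos \cite{marx05,marx14}. In its textbook form (\cite{cygan15}, Sec.~14.4.1), {\tt CLIQUE} is transformed to a ``grid tiling'' problem with equality constraints between neighboring cells; each cell is replaced by a block of cells that simulates these equalities by inequalities; and the inequalities are realized by disks displaced slightly from the points of a square grid. I borrow this last geometric device. The simplification is that nothing has to be simulated, because the inequalities can express a Boolean formula as they stand: a monotone row of particles keeps a variable consistent, and a monotone column is forced to have a fixed point, at which a clause is tested.

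It is convenient to start from formulas in which each clause has only unnegated or only negated variables, with those of the first kind listed first:
\begin{quote}
{\tt [MONOTONE SAT]} {\em Instance:} Integers $n\ge 2$ and $m\ge p\ge 1$, and subsets $C_1,\ldots,C_m$ of $\{1,\ldots,n\}$. Write $s_j=1$ for $j\le p$ and $s_j=0$ for $j>p$. {\em Problem:} Is there an assignment $z\in\{0,1\}^n$ such that every $C_j$ contains an index $i$ with $z_i=s_j$?
\end{quote}
This is a standard rewriting of {\tt SAT} (see \cite{gold78,garey-johnson79}): for each variable $x$, replace $\neg x$ everywhere by a new variable $x'$, and then append the clause $\neg x\vee\neg x'$. A solution of the old formula extends to the new one by $x'=\neg x$, and a solution of the new one solves the old because $x'$ implies $\neg x$.

Given an instance of {\tt MONOTONE SAT}, put $L=n^2$ and $\sigma=L-\frac12$. The sites are grouped into {\em cells} $(i,j)$, with a row $i\in\{1,\ldots,n\}$ for each variable and a column $j\in\{1,\ldots,m\}$ for each clause. Cell $(i,j)$ consists of the points
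\begin{equation} \label{sites}
  \frac{1}{\sigma}\,(Lj+a,\; Li+b,\; 0), \qquad a\in\{0,1\},\quad b\in\{1,\ldots,n\},
\end{equation}
subject to a single rule (see Fig.~\ref{fig:cells}):
\begin{equation} \label{rule}
  \mbox{a point with $b=i$ is deleted unless $i\in C_j$ and $a=s_j$.}
\end{equation}
Let $S$ be the union of the cells, and let $N=nm$ be the number of cells. The cells are disjoint and each keeps at least $2n-2\ge2$ sites, so $N<|S|\le 2n^2m$, and the instance is written down in polynomial time. I claim that {\em the formula is satisfiable if and only if $S$ contains $N$ sites with no close pair.}

\begin{figure}
\begin{center}
\begin{tabular}{cccc}
 & $z_1\vee z_2$ & $z_2\vee z_3$ & $\neg z_2\vee\neg z_3$ \\
\noalign{\medskip}
$z_3=1$ & \cell{\X}{\X}{\E}{\E}{\E}{\F} & \cell{\X}{\F}{\E}{\E}{\E}{\E} & \cell{\E}{\X}{\E}{\F}{\E}{\E} \\
\noalign{\medskip}
$z_2=0$ & \cell{\E}{\E}{\X}{\E}{\F}{\E} & \cell{\F}{\E}{\X}{\E}{\E}{\E} & \cell{\E}{\E}{\F}{\X}{\E}{\E} \\
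\noalign{\medskip}
$z_1=1$ & \cell{\E}{\E}{\E}{\E}{\X}{\F} & \cell{\E}{\F}{\E}{\E}{\X}{\X} & \cell{\E}{\E}{\E}{\F}{\X}{\X}
\end{tabular}
\caption{The cells for a formula with $n=m=3$ and $p=2$ (gaps not to scale). Within a cell, $a$ increases to the right and $b$ upwards. Circles are sites and crosses are deleted points. The filled circles form the ground state built from $z=(1,0,1)$ and $w=(1,3,2)$.}
\label{fig:cells}
\end{center}
\end{figure}

For two sites, let $\Delta x$ and $\Delta y$ be the absolute differences of their integer coordinates $Lj+a$ and $Li+b$. The sites are close exactly when $(\Delta x)^2+(\Delta y)^2\le\sigma^2$. Since $\sigma^2=(L-1)^2+n^2-\frac34$, we have
\begin{equation} \label{estimate}
  (L-1)^2+(n-1)^2 \;<\; \sigma^2 \;<\; (L-1)^2+n^2 .
\end{equation}

Suppose first that $z$ satisfies the formula, and for each $j$ pick $w_j\in C_j$ with $z_{w_j}=s_j$. In cell $(i,j)$ take the point with $a=z_i$ and $b=w_j$; by the choice of $w_j$ it survives (\ref{rule}). Two of these $N$ sites in the same row have the same $a$, so $\Delta x\ge L>\sigma$. Two in the same column have the same $b$, so $\Delta y\ge L>\sigma$. Any other two have $\Delta x\ge L-1$ and $\Delta y\ge L-(n-1)\ge n$, and the right half of (\ref{estimate}) applies. Hence no pair is close.

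Conversely, take $N$ sites with no close pair. By the left half of (\ref{estimate}), two sites are close whenever one of $\Delta x,\Delta y$ is at most $L-1$ and the other is at most $n-1$. This covers any two sites of one cell, so each of the $N$ cells holds exactly one chosen site. Let $a_{i,j}$ and $b_{i,j}$ be its offsets. Then
\begin{equation} \label{monotone}
  a_{i,1}\le a_{i,2}\le\cdots\le a_{i,m}, \qquad b_{1,j}\le b_{2,j}\le\cdots\le b_{n,j}
\end{equation}
for all $i$ and $j$. Indeed, $a_{i,j}>a_{i,j+1}$ would give a close pair with $\Delta x=L-1$ and $\Delta y\le n-1$, while $b_{i,j}>b_{i+1,j}$ would give one with $\Delta y\le L-1$ and $\Delta x\le 1\le n-1$.

Now set $z_i=a_{i,p}$ for every $i$, and consider any clause $C_j$. Let $i$ be the least index with $b_{i,j}\le i$, which exists because $b_{n,j}\le n$. Then $b_{i,j}=i$: this is clear if $i=1$, and otherwise $b_{i,j}\ge b_{i-1,j}>i-1$. By (\ref{rule}), it follows that $i\in C_j$ and $a_{i,j}=s_j$. If $j\le p$, then (\ref{monotone}) gives $z_i\ge a_{i,j}=1$; if $j>p$, it gives $z_i\le a_{i,j}=0$. In both cases $z_i=s_j$, so $z$ satisfies every clause and the claim is proved. Thus the formula is satisfiable exactly when a ground state has energy $N(N-1)/2$. Given a ground state, this is checked in polynomial time, and so {\tt CLUSTER MINIMIZATION} is NP-hard, q.e.d.

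A few words on scope are in order. In the instances above, the number of sites and the numerators and denominators of their coordinates are all bounded by polynomials in $N$. The hardness is therefore in terms of the number of particles, and does not come from large numbers in the input. No two sites are at distance exactly $1$, since $\sigma^2$ is not an integer, so the proof applies unchanged to any potential that is constant for $r>1$ and exceeds that constant for $0<r<1$. The claim also reproves the NP-hardness of the independent set problem for unit disk graphs.

If one gives up the fixed potential and lets a table of $u$ be part of the input, as the statement of {\tt CLUSTER MINIMIZATION} permits, bare NP-hardness takes even less. Given a graph on $\{1,\ldots,n\}$, place vertex $i$ at the point $ni^2+i$ of a line. For $i<j$, dividing the distance by $n$ leaves quotient $j^2-i^2$ and remainder $j-i$, so the distance determines the pair. One may thus put $u=1$ at the distances of edges and $u=2$ elsewhere, and the energy $N(N-1)/2$ is attained exactly when the graph has a clique of size $N$, an NP-complete question \cite{garey-johnson79}. This is the reduction that Ref.~\cite{adib05} gives in a footnote for arbitrary pair weights, made geometric by a Golomb ruler; a similar encoding is used for circulant graphs in Ref.~\cite{codenotti98}.

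The main proof has two limitations. It needs a potential with a sharply defined range, so it does not recover the recent hardness theorems for planar sites with $u=1/r^2$ \cite{emmerich26} or $u=1/r$ \cite{navarro26}, where interactions between distant particles must be controlled, and it says nothing about the Lennard-Jones potential. It also stores the formula in the choice of sites, and so does not address the question raised in Ref.~\cite{adib05} of what happens when all points of a cubic lattice are available.

To conclude, Adib's theorem, with its coplanar sites and its step potential, follows from the hardness of satisfiability by the explicit construction (\ref{sites})--(\ref{rule}). The displaced grid comes from Refs.~\cite{marx05,marx14,cygan15}, the separation of positive from negative clauses is familiar from planar reductions (see e.g. \cite{deberg12}), and the fixed point is the simplest case of the Knaster--Tarski theorem \cite{tarski55}. The step I have not found in earlier work is the use of that fixed point to test a clause, and it is this step that makes the gadgets of the earlier proofs unnecessary.

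\end{document}
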